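# On subset sums and the localization of multiple leaks in parallel pipe networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of steady-state leak localization in parallel pipes assumes that there is one leak. We ask what the junction sensors determine when the number of leaks is unknown. We consider exact measurements, $n$ pipes with power-law head loss of a common exponent $\gamma\in(1,2]$, and finitely many leaks whose unknown leak functions are positive, nondecreasing and analytic. If two sets of pipes have the same total conductance, then leaks in one set can imitate leaks in the other in every hydraulic state. We prove that this is the only ambiguity when none of $\gamma,2\gamma,\dots,2n\gamma$ is an integer. This covers the Hazen–Williams exponent $1.852$ for up to 124 pipes. The localization problem then has a unique solution for all leak configurations if and only if the conductances have distinct subset sums, and an interval of forward-flow states at one inlet head suffices. With at most one leak per pipe, the same criterion holds for every $\gamma\in(1,2]$, provided that both heads are varied and, for $\gamma=2$, that flow reversal is allowed. For $\gamma=2$, we show that neither flow reversal nor the limit of one leak per pipe can be dropped.

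## 1 Introduction

Repairing a buried water pipe is expensive, so a utility needs to know where to dig. Pipes that run side by side are exposed to the same soil and the same pressure, and several of them may leak at once. Meters at the junctions record only their combined flow. It is therefore important to know whether a diagnosis based on these meters can be trusted when nobody knows how many leaks there are.

Leak localization from steady-state data was posed as an inverse problem by Pudar and Liggett [8], with the orifice areas of suspected leaks as unknowns. Lindström et al. [6] solve it for one leak in a pipe or a tree, and leave multiple leaks and loops for future work. For one pipeline, Verde et al. [11] describe pairs of leaks that look like a single leak at a given operating point, and use transients to separate them.

The closest work is that of Molnö and Sandberg [7], who study one leak in $n$ parallel pipes. They show that each data point gives one leak candidate per pipe, and they isolate the leaking pipe as the one whose candidate stays fixed when the state changes. They prove that isolation fails for identical pipes and for linear pipes.

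In this paper, we ask whether an intact pipe can pass this test because several other pipes leak. More generally, which multiple leak configurations produce the same measurements? Unlike [7], we restrict attention to power-law head loss and assume throughout that leakage is an analytic function of the local head. The answer depends on the subset sums of the pipe conductances. Our contributions are the following.

1) We show that two sets of pipes with equal total conductance can be confused in all states (Proposition 1). Identical pipes are the case of two one-element sets.

2) We prove that *there is no other ambiguity, for any finite number of leaks in each pipe*, if none of $\gamma,\dots,2n\gamma$ is an integer (Theorem 1). If also the subset sums are distinct, then $4M+1$ generic data points, at which the leakage satisfies an explicit bound, determine up to $M$ power-law leaks (Corollary 1).

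3) For at most one leak per pipe, we prove the same classification for every $\gamma\in(1,2]$, when both heads are varied (Theorem 2). For $\gamma=2$, this uses flow reversal.

4) *We find two further impossible cases for $\gamma=2$.* Without flow reversal, every horizontal network with four pipes of different conductances has indistinguishable configurations of orifice leaks (Theorem 3). With three constant leaks in each of two pipes, even flow reversal need not help (Theorem 4). Two orifice leaks in different horizontal pipes can be treated without reversal (Theorem 5).

To our knowledge, the subset sum criterion has not appeared in leak localization. Among results on nonlinear circuits, Johnson [5] recovers the elements of a critical circular planar network with a known graph. Our network has three terminals, counting the atmosphere, and an unknown and unbounded number of edges. The preprint [2] studies parallel sums of three-arm power-law stars in connection with network compression. Such a star is a pipe with one leak of exponent $1/\gamma$. The idea of reading a layered nonlinear system from the singularities of its response is due to work on neural networks, notably Fefferman [4]. Our main technical step separates singularities that several pipes produce at the same state.

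Section 2 states the model and the problem. Section 3 describes the subset sum ambiguity and the behavior of a pipe near stagnation. Section 4 contains the uniqueness results, and Section 5 treats the special features of quadratic head loss.

## 2 Multiple leaks model and localization problem

We consider $n$ pipes between an inlet and an outlet, with hydraulic heads $h_{\rm in}$ and $h_{\rm out}$, and we write $\Delta h=h_{\rm in}-h_{\rm out}$. Pipe $i$ has the known head loss function $c_iU$, where
$$U(q)=q|q|^{\gamma-1},\qquad 1<\gamma\le 2,\qquad c_i>0 .$$
The Darcy–Weisbach law with constant friction factor has $\gamma=2$, and the Hazen–Williams law has $\gamma=1.852$ [9]. An intact pipe carries the flow $\kappa_iU^{-1}(\Delta h)$, where $\kappa_i=c_i^{-1/\gamma}$ is its *conductance*. For a set $S$ of pipes, let $\kappa(S)=\sum_{i\in S}\kappa_i$. The conductances have *distinct subset sums* if $\kappa(S)\ne\kappa(S')$ whenever $S\neq S'$.

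We measure heads from the highest point of the pipes. A *leak function* is a positive, nondecreasing, real analytic function $g$ on $(0,\infty)$. Examples are constant withdrawals, the power laws $C(h-z)^\beta$ of [9] with $C,\beta>0$ and elevation $z\le0$, and sums of these. To have the model defined everywhere, we set $g(h)=g(0+)$ for $h\le0$. The uniqueness theorems use only states in which all heads are positive.

Suppose that pipe $i$ has $m\ge0$ leaks, at relative positions $0<x_1<\dots<x_m<1$ and with leak functions $g_1,\dots,g_m$. Put $x_0=0$, $x_{m+1}=1$, $p_0=h_{\rm in}$ and $p_{m+1}=h_{\rm out}$. The leak heads $p_j$ and section flows $f_j$ satisfy
$$p_j-p_{j+1}=r_jU(f_j),\qquad j=0,\dots,m,\tag{1}$$
$$f_{j-1}-f_j=g_j(p_j),\qquad j=1,\dots,m,\tag{2}$$
where $r_j=c_i(x_{j+1}-x_j)$. The measured flows $q_{\rm in}$ and $q_{\rm out}$ are the sums of $f_0$ and of $f_m$ over the pipes.

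A *configuration* specifies the number, positions and functions of the leaks in every pipe. A *state* is a pair $(h_{\rm in},h_{\rm out})$, and a *data point* is a state together with its two measured flows.

**Problem 1.** Find the configuration from the data points of a given set of states.

As in [7], well-posedness refers to uniqueness of the solution for exact data.

A state is *forward* if $h_{\rm out}>0$ and every pipe delivers a positive flow to the outlet. All section flows and all heads are then positive.

**Remark 1.** The sensors can certify that a state is forward. It is enough that
$$h_{\rm in}>h_{\rm out}>0,\qquad q_{\rm in}-q_{\rm out}<(\Delta h)^{1/\gamma}\min_i\kappa_i .\tag{3}$$
Indeed, $f_0$ is the largest flow in pipe $i$, so (1) gives $f_0\ge\kappa_i(\Delta h)^{1/\gamma}$. The pipe loses at most $q_{\rm in}-q_{\rm out}$.

## 3 Preliminary results on profiles and stagnation

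We call a list $L=(r_0,g_1,r_1,\dots,g_m,r_m)$ of positive resistances and leak functions a *line*. Fix $h_{\rm in}=a>0$, and let $F_L(b)$ be the outflow $f_m$ determined by (1)–(2) when $h_{\rm out}=b$. For $m\ge1$, let $L'=(r_0,g_1,\dots,r_{m-1})$ be the part of the line upstream of its last leak, and put
$$K_L(p)=F_{L'}(p)-g_m(p).$$
This is the outflow when the head at the last leak is $p$.

**Lemma 1.** *The equations (1)–(2) have a unique solution, and $F_L$ is a decreasing homeomorphism of $\mathbb R$. Let $B_L$ be its zero, called the stagnation head, and suppose that $B_L>0$. Then:*

1) *$F_L$ is analytic with negative derivative on $(0,B_L)$.*

2) *If $m=0$, then $B_L=a$. If $m\ge1$, then $B_L<B_{L'}\le a$, the function $K_L$ is analytic with negative derivative on $(0,B_{L'})$, and $K_L(B_L)=0$.*

*Proof.* For $m=0$, we have $F_L(b)=U^{-1}((a-b)/r_0)$, and the claims hold. Let $m\ge1$ and assume the lemma for $L'$. Then $K_L$ is a decreasing homeomorphism, and the equations reduce to
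$$f=K_L(p),\qquad b=p-r_mU(f).\tag{4}$$
Thus $b=K_L^{-1}(f)-r_mU(f)$ is a decreasing homeomorphism in $f$. Setting $f=0$ gives $K_L(B_L)=0$.

If $B_L>0$, then $F_{L'}(B_L)=g_m(B_L)>0$, so $B_L<B_{L'}$ and 2) follows. For $0<b<B_L$, we have $f>0$ and $b<p<B_L$. The analytic implicit function theorem applied to (4) gives 1). ∎

For $\lambda>0$, let $\lambda L$ be the line with resistances $\lambda^{-\gamma}r_j$ and leak functions $\lambda g_j$. It has the same heads as $L$ and $\lambda$ times the flows, as in the classical equivalent pipe rule. We call $L$ and $\lambda L$ *proportional*.

If pipe $i$ is the line $L_i$, its *profile* is $P_i=\kappa_i^{-1}L_i$. The profile records the relative positions $x_j$ and the normalized leak functions $g_j/\kappa_i$. Its total resistance is one, so different profiles are never proportional. All intact pipes have the same profile. Define
$$W(P)=\kappa(\{i:P_i=P\}),\qquad\text{so that}\qquad q_{\rm out}=\sum_PW(P)F_P(h_{\rm out}).\tag{5}$$
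Two configurations are *equivalent* if they have the same function $W$.

**Proposition 1.** *Equivalent configurations give the same data point in every state. Two different but equivalent configurations exist if and only if the conductances do not have distinct subset sums. They can then be chosen with at most one leak per pipe.*

*Proof.* The first claim follows from (5) and its analogue for $q_{\rm in}$. If the subset sums are distinct, then $W(P)$ determines the set $\{i:P_i=P\}$, so $W$ determines the configuration. If $\kappa(S)=\kappa(S')$ with $S\ne S'$, choose a profile with one leak. Assign it to the pipes of $S$, or to those of $S'$, and leave the other pipes intact. Both choices give the same $W$. ∎

**Example 1.** Let $(\kappa_1,\kappa_2,\kappa_3)=(1,2,3)$. Suppose that pipes 1 and 2 leak at $x=0.4$, with leak functions $\sqrt h$ and $2\sqrt h$. The data are those of a single leak $3\sqrt h$ at $x=0.4$ in pipe 3. The leak candidate of [7] in pipe 3 therefore never moves, although this pipe is intact and the three pipes are nonlinear and different.

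To prove a converse, we study the outflow just below the stagnation head. Let $\psi$ be analytic near $0$, with $\psi(0)=0<\psi'(0)$. We call such a germ *admissible*. For real $\tau$ and small $y>0$, put
$$\Phi_\psi(y,\tau)=\psi(\eta),\qquad\text{where}\qquad \eta+\tau\psi(\eta)^\gamma=y,\tag{6}$$
and $\eta$ is the unique small positive solution. If $L$ has a leak and $B_L>0$, then $\psi(\eta)=K_L(B_L-\eta)$ is admissible by Lemma 1, and (4) gives
$$F_L(B_L-y)=\Phi_\psi(y,r_m).\tag{7}$$

**Lemma 2.** *Let $\psi$ be admissible. For every integer $J\ge1$, as $y\downarrow0$,*
$$\Phi_\psi(y,\tau)=\sum_{j=0}^{J-1}\tau^jT_j[\psi](y)+O\big(y^{1+J(\gamma-1)}\big),$$
*where*
$$T_j[\psi]=\frac{(-1)^j}{j!\,(j\gamma+1)}\frac{d^j}{dy^j}\,\psi^{j\gamma+1}.$$
*Each $T_j[\psi]$ is $y^{1+j(\gamma-1)}$ times a function that is analytic and nonzero at $0$.*

*Proof.* We use Lagrange's theorem [12, §7.32]. Suppose that $\psi$ and $\varphi$ are analytic on and inside a circle around $y$, and that $|\tau\varphi(\eta)|<|\eta-y|$ on the circle. Then $\eta+\tau\varphi(\eta)=y$ has exactly one root inside, and at this root
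$$\psi(\eta)=\psi(y)+\sum_{j\ge1}\frac{(-\tau)^j}{j!}\frac{d^{j-1}}{dy^{j-1}}\big[\psi'\varphi^j\big].$$

Write $\psi(\eta)=\eta u(\eta)$ with $u(0)>0$, and take $\varphi=\eta^\gamma u^\gamma$ on the disc $|\eta-y|\le y/2$. There $|\varphi|\le Cy^\gamma$ and $|\psi'|\le C$, with $C$ independent of small $y$. Since $\gamma>1$, the theorem applies for small $y$. The real root $\eta=y+O(y^\gamma)$ lies in the disc.

The $j$th term of the series is $\tau^jT_j[\psi]$. By Cauchy's estimate, its modulus is at most $Cy(2C|\tau|y^{\gamma-1})^j$, which gives the remainder bound. The last claim follows by differentiating $y^{j\gamma+1}u^{j\gamma+1}$. ∎

## 4 Conditions for well-posedness

We first allow any finite number of leaks, under the condition
$$j\gamma\notin\mathbb Z\qquad\text{for } j=1,\dots,2n.\tag{8}$$
It holds for all $n$ if $\gamma$ is irrational. For $\gamma=1.852=463/250$, it holds when $n\le124$.

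The difference between the outflows of two configurations is a signed sum of at most $2n$ functions $F_P$. Several of these may have the same stagnation head, and their leading singular terms may cancel. The next lemma shows that the cancellation cannot be complete.

**Lemma 3.** *Assume (8). Let $\psi_1,\dots,\psi_N$ be different admissible germs, with $1\le N\le2n$, and let $w_1,\dots,w_N$ be nonzero real numbers. Then $\sum_iw_i\Phi_{\psi_i}(y,1)$ has no analytic extension to $y=0$.*

*Proof.* Write $\psi_i=yu_i$. The functions
$$M_j=\sum_iw_iu_i^{j\gamma+1},\qquad j\ge0,$$
are analytic at $0$. Let $v_j\le\infty$ be the order of vanishing of $M_j$ at $0$. By Lemma 2, the $j$th term in the expansion of our sum is
$$\frac{(-1)^j}{j!\,(j\gamma+1)}\frac{d^j}{dy^j}\big[y^{j\gamma+1}M_j(y)\big].\tag{9}$$
All powers of $y$ in (9) have exponents in $j\gamma+\mathbb Z$. If $v_j<\infty$, the lowest exponent is exactly $1+j(\gamma-1)+v_j$.

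For small $y>0$, the numbers $u_i(y)^\gamma$ are positive and different. By the Vandermonde determinant, $M_1(y),\dots,M_N(y)$ are not all zero. Hence $v=\min(v_1,\dots,v_N)$ is finite. Choose $k\in\{1,\dots,N\}$ with $v_k=v$.

Next, write $\prod_i(Z-u_i^\gamma)=Z^N+\sum_{l=0}^{N-1}e_lZ^l$. The coefficients $e_l$ are analytic at $0$, and
$$M_{j+N}=-\sum_{l=0}^{N-1}e_lM_{j+l}.$$
By induction, $v_j\ge v$ for every $j\ge1$.

Now consider the non-integer exponent $\alpha=1+k(\gamma-1)+v$. The power $y^\alpha$ occurs in (9) for $j=k$. It does not occur for $j>k$, since all exponents there exceed $\alpha$. It does not occur for $0\le j<k$, since $(k-j)\gamma\notin\mathbb Z$.

Take $J$ in Lemma 2 with $1+J(\gamma-1)>\alpha$. Our sum is then a finite combination of powers with exponents at most $\alpha$, plus $o(y^\alpha)$, and the coefficient of $y^\alpha$ is nonzero. Such expansions are unique, and that of an analytic function contains only integer powers. ∎

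We can now remove the leaks one at a time, starting from the outlet.

**Proposition 2.** *Assume (8). Let $L_1,\dots,L_N$ be pairwise non-proportional lines with positive stagnation heads, where $1\le N\le2n$. Put $B=\min_iB_{L_i}$. If $w_1,\dots,w_N$ are nonzero, then $\sum_iw_iF_{L_i}$ does not agree on $(0,B)$ with any function analytic on $(0,\infty)$.*

*Proof.* We use induction on the largest number of leaks in a line. If there are no leaks, then $N=1$. The sum is a nonzero multiple of $(a-b)^{1/\gamma}$, whose derivative is unbounded at $a$.

Suppose that some line has a leak and that the claim fails. Let $I=\{i:B_{L_i}=B\}$. By Lemma 1, $B<a$, every line with index in $I$ has a leak, and the other outflows are analytic at $B$. Thus $\sum_{i\in I}w_iF_{L_i}$ extends analytically to $B$.

Replace each $L_i$, $i\in I$, by the proportional line whose last resistance is one, and adjust $w_i$ accordingly. By (7) and Lemma 3, the germs of $K_{L_i}$ at $B$, for $i\in I$, cannot all be different. So two of these lines, say $L$ and $\tilde L$, have $K_L=K_{\tilde L}$ near $B$. If $g$ and $\tilde g$ are their last leak functions, this means that
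$$F_{L'}-F_{\tilde L'}=g-\tilde g.\tag{10}$$
By analyticity, (10) holds on $(0,\min(B_{L'},B_{\tilde L'}))$. Its right side is analytic on $(0,\infty)$.

The induction hypothesis for two lines gives $\tilde L'=\lambda L'$ for some $\lambda>0$. The left side of (10) is then $(1-\lambda)F_{L'}$, and the induction hypothesis for one line gives $\lambda=1$. Hence $L'=\tilde L'$ and $g=\tilde g$. Both last resistances are one, so $L=\tilde L$. This contradicts non-proportionality. ∎

**Theorem 1.** *Assume (8). Fix an inlet head and a nonempty open interval of outlet heads such that the resulting states are forward for two configurations. The configurations give the same $q_{\rm out}$ in these states if and only if they are equivalent.*

*Consequently, such measurements always determine the set of relative leak positions. They make Problem 1 well-posed for all configurations if and only if the conductances have distinct subset sums.*

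*Proof.* Suppose that the outflows agree, and let $W$ and $\tilde W$ belong to the two configurations. By (5),
$$\sum_P\big(W(P)-\tilde W(P)\big)F_P=0\tag{11}$$
on the interval. If $W\ne\tilde W$, discard the zero terms. Between $1$ and $2n$ non-proportional lines remain, all with positive stagnation heads. By Lemma 1, (11) holds on $(0,B)$, where $B$ is the smallest of these heads. This contradicts Proposition 2. The remaining claims follow from Proposition 1 and the definition of a profile. ∎

**Remark 2.** Stagnation need not occur during the measurements, since the proof reaches it by analytic continuation. The inflow is needed only if one wants to check (3). This is consistent with the necessity of four sensors in [7], which concerns a single data point.

**Remark 3.** Under (8), Theorem 1 answers the question in the introduction. A single leak in pipe $k$ can be imitated by another configuration exactly when $\kappa_k$ is a sum of conductances of other pipes.

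For the usual leak model, finitely many data points suffice. The proof is a dimension count of the kind used by Sontag [10].

**Corollary 1.** *Assume (8) and distinct subset sums. Consider configurations with at most $M$ leaks, each of the form $C(h-z)^\beta$ with its own unknown $C,\beta>0$ and $z\le0$. Fix the true configuration, an inlet head, and an open interval $H$ of outlet heads on which (3) holds. For almost every $(b_1,\dots,b_{4M+1})\in H^{4M+1}$, no other such configuration gives the same $4M+1$ data points.*

*Proof.* There are finitely many choices for the numbers of leaks in the pipes of a competing configuration. Fix one. The competitor then has a parameter vector $\theta\in\mathbb R^d$ with $d\le4M$. Let $\phi(\theta,b)$ be its outflow minus the true outflow.

Suppose that $\theta$ matches all the data points but is not the true configuration. By Remark 1, the sampled states are forward for $\theta$. The implicit function argument of Lemma 1 shows that $\phi$ is analytic near each $(\theta,b_l)$. This includes parameters with $z=0$, because all heads are at least $b_l>0$. By Theorem 1, $b_l$ is a zero of $\phi(\theta,\cdot)$ of finite order $\nu_l\geq1$. Thus
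$$\partial_b^{\nu_l-1}\phi(\theta,b_l)=0\ne\partial_b^{\nu_l}\phi(\theta,b_l),\qquad l=1,\dots,4M+1.$$
For fixed orders $\nu_l$, these conditions locally determine every $b_l$ as a smooth function of $\theta$. The exceptional tuples therefore lie in countably many smooth images of open subsets of $\mathbb R^d$. These have measure zero in $\mathbb R^{4M+1}$. ∎

When each pipe has at most one leak, we can remove (8) by varying the inlet head as well.

**Theorem 2.** *Consider two configurations with at most one leak per pipe, and a nonempty open set $\Omega$ of states that are forward for both. If $1<\gamma<2$, let $\Omega^*=\Omega$. If $\gamma=2$, let*
$$\Omega^*=\{(a,b): b_0\le b<a\text{ for some }(a,b_0)\in\Omega\}.$$
*The configurations give the same $q_{\rm out}$ on $\Omega^*$ if and only if they are equivalent. Within this class, these measurements thus make Problem 1 well-posed if and only if the conductances have distinct subset sums.*

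*Proof.* By Proposition 1, it suffices to rule out (11) on $\Omega^*$ with $W\ne\tilde W$. Discard the zero terms. Some remaining profile has a leak, since the outflow of the intact profile is not zero.

For a profile $P=(x,g,1-x)$, put $A_P(h)=h+xg(h)^\gamma$. A positive stagnation head satisfies $A_P(B_P)=a$. Two different analytic functions agree at no more than countably many points. We can therefore choose $(a,b_0)\in\Omega$ such that any two remaining leaking profiles with the same stagnation head have the same function $A_P$.

Let $B\in(b_0,a)$ be the smallest stagnation head. Let $(x_i,g_i,1-x_i)$, $i\in I$, be the profiles that attain it, and let $A$ be their common function. Scaling the $i$th profile by $x_i^{1/\gamma}$ gives the line
$$\big(1,\ (A(h)-h)^{1/\gamma},\ \tau_i\big),\qquad \tau_i=\frac{1-x_i}{x_i}.$$
These lines share one germ $\psi$ in (7), and the numbers $\tau_i>0$ are different. Let $w_i\ne0$ be their coefficients in (11) after scaling, and put $\mu_j=\sum_{i\in I}w_i\tau_i^j$. The largest $\tau_i$ dominates, so $\mu_j\ne0$ for all large $j$.

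By analyticity, (11) holds on $(0,B)$, and its other terms are analytic at $B$. Hence
$$\Sigma(y)=\sum_{i\in I}w_i\Phi_\psi(y,\tau_i)$$
extends analytically to $0$. By Lemma 2, it has the expansion $\sum_j\mu_jT_j[\psi]$.

Suppose that $\gamma<2$. Take the smallest $j$ with $j\gamma\notin\mathbb Z$ and $\mu_j\neq0$. The earlier terms are analytic at $0$, and the later ones have higher order. The non-integer power $y^{1+j(\gamma-1)}$ therefore survives, which is a contradiction.

Suppose that $\gamma=2$. Then (6) defines $\Phi_\psi(y,\tau)$ analytically on both sides of $y=0$. For $y<0$, the last section carries a negative flow, so $U(f)=-f^2$ and the outflow of line $i$ is $\Phi_\psi(y,-\tau_i)$. By the definition of $\Omega^*$, (11) holds on both sides of $B$. Thus the analytic germs $\Sigma(y)$ and $\sum_iw_i\Phi_\psi(y,-\tau_i)$ both cancel the other terms of (11), and so they coincide. But their difference has the expansion $2\sum_{j\text{ odd}}\mu_jT_j[\psi]$. The smallest odd $j$ with $\mu_j\ne0$ gives a nonzero leading term, which is again a contradiction. ∎

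**Remark 4.** By (4), raising the outlet head raises the head at the leak, so the pipes stay pressurized throughout $\Omega^*$. In the added states, a leaking pipe may be fed from both ends.

**Remark 5.** Distinct subset sums, known from a problem of Erdős [1], hold for almost all conductances. The margin is necessarily small, however. Among the $2^n$ subset sums, two differ by at most $(\kappa_1+\dots+\kappa_n)/(2^n-1)$. For these two sets, the construction in Proposition 1 gives outflows that differ by at most this number times $|F_P-U^{-1}(\Delta h)|$. Large networks therefore require very precise data.

## 5 Quadratic head loss: two impossible cases and a solvable one

In this section, $\gamma=2$. We show that Theorem 2 needs both flow reversal and the limit of one leak per pipe, even when the subset sums are distinct.

### 5.1 Orifice leaks in forward flow

Consider horizontal pipes with *orifice leaks* $g(h)=C\sqrt h$. For one such leak at position $x$ in a pipe of conductance $\kappa$, put $\sigma=\kappa^2/(C^2x(1-x))$. The equation
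$$\xi(1-\xi)=\sigma(x-\xi)$$
has two roots $0<s<1<t$, as the signs at $\xi=0$ and $\xi=1$ show. They satisfy
$$\sigma=s+t-1,\qquad x=\frac{st}{s+t-1}.\tag{12}$$
Conversely, every pair $0<s<1<t$ gives exactly one orifice profile through (12), since $s+t-1-st=(1-s)(t-1)>0$. Define
$$\chi(s,t)=\frac{t-s}{\sqrt{s+t-1}},\qquad X_\xi=\sqrt{\frac{h_{\rm in}-\xi\Delta h}{\xi(1-\xi)}} .$$
We call $\omega=\kappa/\chi(s,t)$ the *weight* of the leak. The following formulas come from the classical decomposition of a binary cubic into two cubes [3], applied to the dissipated power.

**Lemma 4.** *In a forward state, the leak flow is $\omega(X_s-X_t)$, and the outflow of the pipe is $\omega(tX_t-sX_s)$.*

*Proof.* Let the outflow be $\kappa f$ and the leak flow $\kappa\ell$. By (1)–(2),
$$\Delta h=x(f+\ell)^2+(1-x)f^2,\qquad h_{\rm in}=x(f+\ell)^2+\sigma x(1-x)\ell^2 .$$
From (12), $(x-s)t=x(1-s)$ and $(x-s)t^2=x(1-s+\sigma(1-x))$. Hence
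$$h_{\rm in}-s\Delta h=(x-s)(f+t\ell)^2 .$$
Since $s(1-s)=\sigma(x-s)$ and $f,\ell>0$, we get $f+t\ell=\sqrt\sigma X_s$. Likewise, $f+s\ell=\sqrt\sigma X_t$. Solving for $f$ and $\ell$ gives the claim. ∎

Forward data thus depend on the total weight at each value of $s$ and at each value of $t$, but not on how these values are paired.

**Theorem 3.** *Let $\gamma=2$ and $\kappa_1<\kappa_2$. Suppose that a set $S$ of other pipes has $\kappa(S)>\kappa_1+\kappa_2$. Then there are two configurations, with at most one orifice leak per pipe and different sets of leak positions, that give the same data point in every state that is forward for both. These states form a nonempty open set.*

*The hypothesis holds for the conductances $(1,2,4)$ and, after renumbering, for every network containing four pipes of different conductances.*

*Proof.* Pipes with a common profile act as one pipe with the summed conductance. We may therefore treat $S$ as a single pipe.

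Let $R=\kappa_2/\kappa_1$. For a parameter $T>1$, put $t=1+(T-1)/(RT)^2\in(1,T)$ and
$$\rho(s)=\frac{\chi(s,T)}{\chi(s,t)}=\frac{T-s}{t-s}\sqrt{\frac{s+t-1}{s+T-1}} .$$
Both factors increase strictly on $[0,1]$. Moreover, $\rho(0)=1/(Rt)<1/R$ and $\rho(1)=R^2T^{3/2}t^{1/2}>R$. So there are unique $s_-<s_0<s_+$ in $(0,1)$, continuous in $T$, with
$$\rho(s_-)=1/R,\qquad\rho(s_0)=1,\qquad\rho(s_+)=R .$$
Define
$$\omega_-=\frac{\kappa_1}{\chi(s_-,T)}=\frac{\kappa_2}{\chi(s_-,t)},\qquad \omega_+=\frac{\kappa_2}{\chi(s_+,T)}=\frac{\kappa_1}{\chi(s_+,t)},$$
and let $\Theta(T)=(\omega_-+\omega_+)\chi(s_0,T)$.

As $T\to\infty$, we have $\chi(s,T)/\sqrt T\to1$ uniformly for $s\in[0,1]$. Therefore $\Theta\to\kappa_1+\kappa_2$.

As $T\downarrow1$, we have $\rho(s)\to1$ for each fixed $s\in(0,1)$. Therefore $s_+\to1$, $\chi(s_+,T)\to0$ and $\omega_+\to\infty$. For $s\ge1/2$, the function $\chi=\sqrt\sigma+(1-2s)/\sqrt\sigma$ increases strictly in its second argument, so $s_0<1/2$. Since $\chi$ decreases in $s$, we get $\chi(s_0,T)>\chi(1/2,T)=\sqrt{T-1/2}$. Hence $\Theta\to\infty$.

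By continuity, we can choose $T$ with $\Theta(T)=\kappa(S)$. Assign the triples $(s,t;\omega)$ as follows.

| | Pipe 1 | Pipe 2 | Set $S$ |
|---|---|---|---|
| First configuration | $(s_-,T;\omega_-)$ | $(s_+,T;\omega_+)$ | $(s_0,t;\omega_-+\omega_+)$ |
| Second configuration | $(s_+,t;\omega_+)$ | $(s_-,t;\omega_-)$ | $(s_0,T;\omega_-+\omega_+)$ |

In each entry, the weight times $\chi$ equals the required conductance. Both rows put the same total weight on each of $s_-,s_0,s_+,t,T$. By Lemma 4, their forward data agree. A state is forward for both whenever $h_{\rm out}>0$ and $h_{\rm in}/h_{\rm out}$ is large enough, because each leaking pipe has stagnation head $h_{\rm in}/(1+xC^2/\kappa^2)$.

Finally, $x$ in (12) increases strictly in $s$ and decreases strictly in $t$. The position given by $(s_+,t)$ is thus larger than every position in the first configuration. ∎

### 5.2 Several leaks in one pipe

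By Theorem 2, flow reversal separates the configurations of Theorem 3. No choice of states separates the next pair.

**Theorem 4.** *Let $\gamma=2$ and $c_1\ne c_2$. There are two inequivalent configurations, with three constant leaks in each of pipes 1 and 2, that give the same data point in every state.*

*Proof.* Choose $0<3\varepsilon<\min(c_1,c_2)$ and put $e_i=(c_i-3\varepsilon)/2$. Choose $D_1,D_2>2$ with $e_1D_1=e_2D_2=:E$. Consider the following lines of total resistance $c_i$, whose leak functions are constants:
$$L_i^+=(e_i,\ D_i-1,\ 2\varepsilon,\ 3,\ \varepsilon,\ D_i-2,\ e_i),$$
$$L_i^-=(e_i,\ D_i-2,\ \varepsilon,\ 3,\ 2\varepsilon,\ D_i-1,\ e_i).$$
Write the inflow of $L_i^\pm$ as $z+D_i$, so that its outflow is $z-D_i$. Summing (1) gives
$$\Delta h=e_i\big[U(z+D_i)+U(z-D_i)\big]+\varepsilon\big[2U(z\pm1)+U(z\mp2)\big].$$
The right side increases strictly in $z$. Let $z_i^\pm(\Delta h)$ be the solution.

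For $|z|\le2$, the first term is $4Ez$, which does not depend on $i$. For $|z|\ge2$, the second term is $\varepsilon(3z^2+6)\operatorname{sgn}z$, which does not depend on the choice of sign. It follows that $z_1^\pm=z_2^\pm$ when $|\Delta h|\le8E+18\varepsilon$, and that $z_i^+=z_i^-$ otherwise. In both cases,
$$z_1^++z_2^-=z_1^-+z_2^+ .$$
So $(L_1^+,L_2^-)$ and $(L_1^-,L_2^+)$, with the other pipes intact, give the same data.

The middle leak of $L_i^\pm$ is at $1/2\pm\varepsilon/(2c_i)$. These four positions are different, so the configurations are not equivalent. ∎

**Example 2.** Take $c_1=5$, $c_2=7$, $\varepsilon=1$, $D_1=6$ and $D_2=3$. Pipe 1 loses the flows $5,3,4$ at $1/5,3/5,4/5$, and pipe 2 loses $1,3,2$ at $2/7,3/7,5/7$. The sensors cannot distinguish this configuration from its mirror image under $x\mapsto1-x$.

### 5.3 Two orifice leaks

The construction in Theorem 3 uses at least three leaking pipes. It has no counterpart with two.

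**Theorem 5.** *Let $\gamma=2$. Consider two configurations that each have at most two leaks, of orifice type and in different pipes. If they give the same $q_{\rm out}$ on a nonempty open set of states that are forward for both, then they are equivalent.*

*Proof.* Put $\zeta=h_{\rm in}/\Delta h$. By Lemma 4, $q_{\rm out}/\sqrt{\Delta h}$ is the total conductance of the intact pipes plus a combination of functions $\sqrt{|\zeta-\xi|}$. For different $\xi$, these functions and the constant are linearly independent on every interval. Indeed, their derivatives at a point different from all $\xi$ give a Vandermonde system in the numbers $1/(\zeta-\xi)$.

The two configurations therefore have the same total conductance of leaking pipes, and the same total weight at each $s$ and at each $t$. Their weights lie on a common grid $\{s_1,s_2\}\times\{t_1,t_2\}$ and have equal row and column sums. If the grid has only one row or column, the weights agree. Otherwise, they differ by some $\delta$ on the diagonal and by $-\delta$ off it. Equality of the total conductances gives
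$$\delta\big[\chi(s_1,t_1)+\chi(s_2,t_2)-\chi(s_1,t_2)-\chi(s_2,t_1)\big]=0 .$$
The bracket is nonzero, because $\partial_s\partial_t\chi=\tfrac34(t-s)(s+t-1)^{-5/2}>0$. Hence $\delta=0$. Multiplying the weights by $\chi$ gives $W=\tilde W$. ∎

## 6 Conclusions

We have studied parallel power-law pipes with an unknown, finite number of leaks and analytic leak functions. Under condition (8), exact junction measurements determine the profiles that are present and the total conductance carrying each of them, and they determine nothing more. Whether the leaking pipes can be named is then a question about subset sums. With at most one leak per pipe, the same holds for all exponents in $(1,2]$ when both heads are varied, with flow reversal allowed in the quadratic case. The quadratic law has additional ambiguities if either flow reversal or this limit is given up.

Some cases remain open. For several leaks per pipe, we have not settled non-integer exponents that violate (8), or the quadratic law with strictly increasing leak functions and flow reversal. Our uniqueness proofs also give no error bounds for noisy data. By Remark 5, any such bound must depend on the gaps between the subset sums.
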